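\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Sph}{\mathbb S}
\newcommand{\X}{\mathcal X}
\newcommand{\V}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}

\title{Contextual Inverse Optimization:\\ The Online Price of Offline Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision-maker learns an unknown $d$-dimensional cost vector from the optimal actions of an expert. Besbes, Fonseca and Lobel showed that the circumcenter of the knowledge set has the minimax guarantee for a single decision, but that using it in every period leads to linear regret. We quantify this conflict. Call a policy $\eps$-robust if each of its decisions meets the circumcenter's current guarantee up to a factor $1+\eps$. For $\eps\ge d^{-1/2}$, the minimax cumulative regret of such policies is $\Theta(\sqrt d+\eps^{-3/2})$, uniformly in the horizon. Robustness is therefore compatible with the optimal rate $\sqrt d$ if and only if $\eps=\Omega(d^{-1/3})$. Even for $\eps=0$, regret polynomial in $d$ is achievable. For policies that commit to a proxy cost vector the minimax regret is $\Theta(\sqrt d/\eps)$, and for those that greedily apply an offline estimator it is $\Theta(d\ln d+d/\eps)$, in both cases down to exponentially small $\eps$. The last rate is attained by a new center of a convex set.
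\end{abstract}

\section{Introduction}

A decision-maker who learns from an expert can be judged in two ways. The offline criterion asks how bad the next decision can be, given the data at hand. The online criterion asks how much the errors add up to over time. Often both matter at once. A hospital that trains a system on the decisions of senior physicians wants its total loss to be small. But each patient faces a one-period problem, and expects the guarantee that the data collected so far can support.

\citet{BFL} studied both criteria in a model where the expert minimizes an unknown linear cost and only the expert's actions are observed. Offline, they showed that one should act as if the cost were the \emph{circumcenter} of the set of costs consistent with the data. Online, they showed that doing so in every period can lead to linear regret. They attributed this to a tension between instantaneous regret and information collection, and obtained regret $O(d^4\ln T)$ over $T$ periods by giving up the offline rule. Later work reduced the regret to the optimal order $\sqrt d$, again without the offline guarantee.

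This leaves two questions. How much of the offline guarantee must be given up in order to learn online? And is the failure specific to the circumcenter, or does every offline rule lose something when it is applied greedily?

\subsection{Main contributions}

Call a policy \emph{$\eps$-robust} if, in every period, the worst-case regret of its action is at most $1+\eps$ times the circumcenter's guarantee for the current knowledge set. We determine the minimax cumulative regret of $\eps$-robust policies, up to universal constants, in three nested classes.

\begin{center}
\begin{tabular}{llll}
\hline
Policies & Minimax regret & Range & \\
\hline
all & $\Theta(\sqrt d+\eps^{-3/2})$ & $d^{-1/2}\le\eps\le1$ & Theorem \ref{thm:general}\\
proxy & $\Theta(\sqrt d/\eps)$ & $e^{-d/64}\le\eps\le1$ & Theorem \ref{thm:proxy}\\
greedy proxy & $\Theta(d\ln d+d/\eps)$ & $e^{-d/64}\le\eps\le1$ & Theorem \ref{thm:greedy}\\
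\hline
\end{tabular}
\end{center}

The first line is our main result. One policy has the optimal cumulative regret $O(\sqrt d)$ and is within a factor $1+d^{-1/3}$ of the offline guarantee in every period, and the exponent $1/3$ is best possible. We also show that the offline guarantee can be met \emph{exactly} with regret $O(d^{7/2})$, whatever the horizon. The linear regret of the greedy circumcenter policy is thus not forced by its guarantee.

The second line concerns proxy policies, which commit to a cost vector before seeing the feasible set. The circumcenter policy and the known efficient algorithms with regret $O(\sqrt d)$ are of this kind. For them, every $\eps=o(1)$ costs more than a constant factor.

The third line concerns policies that apply a fixed offline estimator to the data collected so far. We construct a center of the knowledge set that is arbitrarily close to the circumcenter and whose greedy use has bounded regret. With $\eps=1/\ln(ed)$ the regret is $O(d\ln d)$. To our knowledge, the best previous horizon-free bound for a center was $\exp(O(d\ln d))$. No offline estimator, robust or not, improves on the order $d\ln d$. In particular, a policy cannot be optimal online if it remembers only the knowledge set.

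Our results concern regret, and we make no claim about running time. For $\eps<d^{-1/2}$, our upper and lower bounds for the class of all policies do not match.

\medskip
\textbf{Structure of the paper.} Section \ref{sec:model} formulates the problem. Section \ref{sec:offline} constructs the new center, and Sections \ref{sec:proxy} and \ref{sec:general} treat proxy and general policies. Section \ref{sec:conclusion} lists open questions. Proofs are in Appendix \ref{app}.

\subsection{Related Literature}

Inverse optimization infers an objective from optimal decisions \citep{AO}. In the offline setting, \citet{ZAE} point out that the circumcenter is hard to compute in general and propose the incenter, and \citet{Fatemi} prove generalization bounds for i.i.d.\ instances. Our lower bound for greedy policies applies to both estimators.

In the online setting, \citet{BPS} obtained regret $O(\sqrt T)$. \citet{Gollapudi} reduced the problem to a cutting-plane game and obtained $O(d\ln T)$, as well as $\exp(O(d\ln d))$ with the center of the John ellipsoid. \citet{STBO} gave a faster $O(d\ln T)$ algorithm and a lower bound, and \citet{Cai} obtained $O(d)$ efficiently. The optimal rate $O(\sqrt d)$ is due to \citet{SakaueA}. \citet{Gupta} attained it with a deterministic polynomial-time proxy policy, and \citet{Zhou} reduced the work per period. These papers do not require individual decisions to meet the offline guarantee. Our Proposition \ref{prop:descent} is a variant of an inequality in the analysis of \citet{Gupta}, which \citet{SakaueB} extended to invalid cuts. We use it as a tool and include a different proof. Our constraint is similar in spirit to that of conservative bandits \citep{Wu}, but it applies to each decision and tightens as data arrive.

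The new center builds on the multiscale volume potentials of \citet{LPS}. \citet{Gollapudi} identified the obstacle to using them here: each scale has its own centroid, and the relevant scale is known only after the decision. We overcome it by tilting the measures at all scales until their means coincide. The functions we use combine the integral form of the Wills functional \citep{Hadwiger} with the Legendre transform behind the entropic barrier \citep{BE}.

\section{Problem formulation}\label{sec:model}

We use the model of \citet{BFL} and identify each action with its image under the context function. An instance is then a nonempty compact set $\X\subset\R^d$ of diameter at most $1$, where $d\ge2$. The unknown cost $c^\star$ lies on the unit sphere $\Sph$, and the expert chooses some $x^\star\in\X$ minimizing $x'c^\star$. The regret of $x\in\X$ under a cost $c$ is $\gap(x,c)=\max_{y\in\X}(x-y)'c$. Sets denoted by $K$ are always nonempty, compact and convex. We write $z(K)$ and $R(K)$ for the center and radius of the smallest ball containing $K$.

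\subsection{Offline setting}

Suppose that $c^\star$ is known to lie in a closed set $C\subseteq\Sph$. Its \emph{uncertainty angle} $\alpha(C)$ is the angular radius of the smallest spherical cap containing $C$, and its \emph{circumcenter} is the axis of that cap. Minimizing $\max_{c\in C}\|c-su\|^2=1-2s\min_{c\in C}u'c+s^2$ over $u\in\Sph$ and $s\ge0$ gives
\[
R(\conv C)=\begin{cases}\sin\alpha(C)&\text{if }\alpha(C)<\pi/2,\\ 1&\text{otherwise.}\end{cases}
\]
By Theorem 1 of \citet{BFL}, this number is the worst-case guarantee of the circumcenter, and no policy has a better guarantee as a function of $\alpha(C)$. It will be our benchmark.

To \emph{play} a point $p\in\R^d$ is to choose some $x\in\X$ minimizing $x'p$; if $p=0$ we minimize the first coordinate. Then
\begin{equation}\label{eq:gap}
\gap(x,c)\le\|c-p\|\qquad\text{for every }c.
\end{equation}

\subsection{Online setting}

Initially $c^\star$ is known to lie in a closed set $C_1\subseteq\Sph$. In period $t$ the decision-maker sees $\X_t$, chooses $x_t\in\X_t$, and observes $x_t^\star$. The knowledge set $C_{t+1}$ consists of the $c\in C_t$ for which $x_t^\star$ is optimal. Let $K_t=\conv C_t$ and $R_t=R(K_t)$. The regret is $\sum_{t\le T}(x_t-x^\star_t)'c^\star$. Policies are deterministic, and nature chooses $c^\star$, the instances and the expert's tie-breaking. Once $R_t=0$ the cost is known, so we ignore such periods.

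\begin{definition}[Robust, proxy and greedy policies]
Let $\eps\in[0,1]$. An action $x\in\X_t$ is \emph{safe} if $\max_{c\in C_t}\gap(x,c)\le(1+\eps)R_t$. A policy is \emph{$\eps$-robust} if it chooses a safe action after every history and for every $\X_t$. It is a \emph{proxy policy} if it plays a vector $c^\pi_t\in\Sph$ selected before $\X_t$ is seen. It is \emph{greedy} if its choices depend on the past only through the multiset $\{(\X_s,x_s^\star):s<t\}$.
\end{definition}

A greedy policy is thus an arbitrary offline policy applied to the current data set. Let $\V(d,\eps)$ be the infimum, over $\eps$-robust policies, of the worst-case regret over all horizons when $C_1=\Sph$. Define $\V^{\rm proxy}$ and $\V^{\rm greedy}$ in the same way for proxy policies and for greedy proxy policies. None of our policies needs to know $T$.

We call $\widetilde K\subseteq K$ a \emph{cut of $K$ through $p$ in direction $v$} if $\|v\|\le1$ and $v'(y-p)\ge0$ for all $y\in\widetilde K$. If $p$ is played in period $t$, then $v_t=x_t-x_t^\star$ satisfies
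\begin{equation}\label{eq:cut}
v_t'p\le0\le v_t'y\qquad\text{for all }y\in K_{t+1}.
\end{equation}
So $K_{t+1}$ is a cut through $p$, and the regret of the period is at most $v_t'(c^\star-p)$.

\section{The Offline Problem: A New Center}\label{sec:offline}

The circumcenter fails online because it may lie on the boundary of the knowledge set, where a cut removes almost nothing. We look for a nearby point through which every cut makes progress in proportion to the regret that it can cause.

\subsection{Depth at a Given Scale}

Fix a scale $b>0$ and a parameter $\kappa\ge0$, and let $r=b/600$. Define
\[
V_{K,\theta}(x)=\min_{y\in K}\Big\{\frac{\|x-y\|^2}{2r^2}+\frac\kappa2\|y\|^2-\theta'y\Big\},\qquad
\Lambda_K(\theta)=\ln\int_{\R^d}\frac{e^{-V_{K,\theta}(x)}}{(2\pi r^2)^{d/2}}\,dx,
\]
\[
g_{K,b}(y)=\inf_{\theta\in\R^d}\{\Lambda_K(\theta)-\theta'y\}.
\]
Here $\Lambda_K(0)$ is the logarithm of a smoothed volume of $K$, the vector $\theta$ tilts the underlying measure, and $g_{K,b}(y)$ measures the depth of $y$ in $K$ at resolution $b$.

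\begin{lemma}[Depth at one scale]\label{lem:scale}
Write $g_K=g_{K,b}$.
\begin{enumerate}
\item[(a)] The function $g_K$ is concave, upper semicontinuous, nondecreasing in $K$, and equal to $-\infty$ outside $K$. On $K$ we have $-\frac\kappa2\|y\|^2\le g_K(y)\le\Lambda_K(0)$. If $\kappa>0$, then $\Lambda_K(0)\le\frac d2\ln(1+\frac1{\kappa r^2})$. If $\kappa=0$ and $R(K)\le1$, then $\Lambda_K(0)\le\frac d2(1+\ln(1+r^{-2}))$.
\end{enumerate}
Let $w$ be a supergradient of $g_K$ at $p\in K$, and let $\ell(y)=g_K(p)+w'(y-p)$.
\begin{enumerate}
\item[(b)] For every $y\in K$, $\;-w'(y-p)\le d+\kappa p'(y-p)$.
\item[(c)] For every $v$ with $\|v\|\le1$, one of the following holds.

\emph{Thin case:} $g_K(y)\le\ell(y)-v'(y-p)/b+1/16$ for all $y$.

\emph{Thick case:} $g_{\widetilde K}(y)\le\ell(y)-1/8$ for all $y$ and every cut $\widetilde K$ of $K$ through $p$ in direction $v$.
\end{enumerate}
\end{lemma}

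\subsection{The Balanced Center}

Let $Q_K(y)=\inf_z\{\max_{c\in K}\|c-z\|^2-\|y-z\|^2\}$. This concave function will keep our center close to the circumcenter.

\begin{definition}[Balanced center]
Let $\eps\in(0,1]$, $\kappa=0$, $B=100d^2/\eps$ and $b_k=4^{-k}/B$. If $R(K)\le1$, define
\[
J_K(y)=\frac{4d}{\eps}\,Q_K(y)+\sum_{k\ge0}2^{-k}g_{K,b_k}(y),\qquad y\in K.
\]
For any $K$ with $R(K)>0$, let $\rho$ be the power of two with $R(K)\le\rho<2R(K)$. The \emph{balanced center} $p_\eps(K)$ is $\rho$ times the maximizer of $J_{K/\rho}$. The center of a singleton is its only point.
\end{definition}

At the maximizer, every scale has a tilt that makes this point the mean of its measure, and the supergradients of the terms of $J_K$ cancel. A cut then passes through the mean at all scales at once.

\begin{proposition}[Properties of the balanced center]\label{prop:center}
\leavevmode
\begin{enumerate}
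\item[(a)] $\|y-p_\eps(K)\|\le(1+\eps)R(K)$ for all $y\in K$.
\item[(b)] If each $K_{t+1}$ is a cut of $K_t$ through $p_\eps(K_t)$ in direction $v_t$, then
\[
\sum_{t\ge1}\max_{y\in K_t}v_t'\big(y-p_\eps(K_t)\big)\le64\Big(4d\ln d+\frac{31d}{\eps}\Big)R(K_1).
\]
\end{enumerate}
\end{proposition}

\subsection{The Minimax Regret of Greedy Policies}

\begin{theorem}[Greedy policies]\label{thm:greedy}
Let $\eps\in(0,1]$. The policy that plays $p_\eps(K_t)$ is $\eps$-robust and satisfies
\begin{equation}\label{eq:certificate}
\sum_{t\le T}\max_{c\in C_t}(x_t-x_t^\star)'c=O(d\ln d+d/\eps)\,R_1 .
\end{equation}
Conversely, every greedy proxy policy, robust or not, has worst-case regret $\Omega(d\ln d)$, and every greedy policy has worst-case regret $\Omega(d)$. Moreover,
\[
\V^{\rm greedy}(d,\eps)=\Theta(d\ln d+d/\eps)\qquad\text{for }e^{-d/64}\le\eps\le1.
\]
\end{theorem}

The left side of \eqref{eq:certificate} bounds the regret. It is determined by observed data, and it lets nature pick a different consistent cost in each period. The lower bounds exploit the fact that a greedy policy does not remember its mistakes. After causing a mistake, nature presents all symmetric copies of that instance, so the data set no longer shows which copy mattered.

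\section{The Online Setting: Proxy Policies}\label{sec:proxy}

A policy with memory can add its accumulated regret, viewed as a function of the cost, to the objective that defines the center. The result behaves like gradient descent with step size $\eta$, except that all the cuts together count as only $O(d)$ steps.

\begin{proposition}[Descent inequality]\label{prop:descent}
Fix $z\in\R^d$ and $\eta>0$. Let $K_1\supseteq K_2\supseteq\cdots$ and $\|v_t\|\le1$. There is a rule that selects $p_t\in K_t$, given $K_1,\dots,K_t$ and $v_1,\dots,v_{t-1}$, such that for all $t$ and $y\in K_t$,
\[
\sum_{s<t}v_s'(y-p_s)\le\frac{\|y-z\|^2-\|y-p_t\|^2}{2\eta}+\eta\,(125d+m_t).
\]
Here $m_t$ is the number of $s<t$ for which $K_{s+1}$ is not a cut through $p_s$ in direction $v_s$.
\end{proposition}

We restart this rule at the circumcenter whenever the radius drops slightly. A \emph{phase} that begins in period $s$ has center $z=z(K_s)$ and radius $R=R_s$, and it lasts as long as $R_t^2\ge(1-\eps/2)R^2$. The next period begins a new phase.

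\begin{lemma}[Restarts]\label{lem:phase}
Let $\eps\in(0,1]$ and $N\ge1$, and in each phase let $\eta=\frac R2\sqrt{\eps/N}$. Suppose that each $K_{t+1}$ is a cut through $q_t$ in direction $v_t$. Suppose also that for every period $t$, in a phase that begins at $s$, and every $y\in K_t$,
\begin{equation}\label{eq:phase}
\sum_{s\le i<t}v_i'(y-q_i)\le\frac{\|y-z\|^2-\|y-q_t\|^2}{2\eta}+\eta N.
\end{equation}
Then $\|y-q_t\|\le(1+\eps)R_t$ for all $y\in K_t$, and $\sum_{t\le T}v_t'(c^\star-q_t)\le24R_1\sqrt N/\eps$.
\end{lemma}

\begin{theorem}[Proxy policies]\label{thm:proxy}
For every $\eps\in(0,1]$ there is an $\eps$-robust proxy policy with regret at most $270R_1\sqrt d/\eps$. Moreover,
\[
\V^{\rm proxy}(d,\eps)=\Theta(\sqrt d/\eps)\qquad\text{for }e^{-d/64}\le\eps\le1.
\]
\end{theorem}

In the lower bound, robustness confines the proxy to a ball of radius $O(\sqrt\eps)$ around the circumcenter. Nature extracts regret of order $\sqrt d$ from this ball and then moves the circumcenter elsewhere. Each such round uses up only $O(\eps)$ of the radius.

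\section{The Online Setting: General Case}\label{sec:general}

A general policy can look at the instance first and choose within the set $A_t\subseteq\X_t$ of safe actions. This set is compact, and it is nonempty by \eqref{eq:gap}. The restriction is harmless when the expert's action is safe. We call period $t$ \emph{surprising} if $x_t^\star\notin A_t$.

\begin{lemma}[Surprises are rare]\label{lem:surprise}
If period $t$ is surprising, then $R_{t+1}^2\le(1-\eps^2)R_t^2$. Even for $\eps=0$, the sum of $R_t$ over the surprising periods is $O(d^{7/2})R_1$.
\end{lemma}

Paying in full for each surprise would cost $\eps^{-2}$. To do better we run two learners. An auxiliary learner moves only in surprising periods and always proposes a safe action. The main learner treats that proposal as the expert's action whenever the true one is unsafe.

For $\eps>0$, the policy \texttt{SafeDescent} is as follows. The auxiliary point $q_t$ is reset to $z(K_t)$ at the start of each phase. The main point $p_t$ follows the rule of Proposition \ref{prop:descent}, restarted in \emph{epochs}. An epoch that begins in period $s$ lasts as long as $R_t\ge R_s/2$, and it uses $z=z(K_s)$ and $\eta=R_s/\sqrt{d+\eps^{-2}}$. In period $t$:
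\begin{enumerate}
\item Choose $x_t$ minimizing $x'p_t$ over $A_t$. Let $a_t$ minimize $x'q_t$ over $\X_t$.
\item If $x^\star_t\in A_t$, give $v_t=x_t-x_t^\star$ to the main learner and set $q_{t+1}=q_t$.
\item Otherwise give it $v_t=x_t-a_t$ and set $q_{t+1}=q_t+\frac{\eps R}2(a_t-x_t^\star)$, where $R$ is the radius of the current phase.
\end{enumerate}
For $\eps=0$ we drop the auxiliary learner, use $\eta=R_s/\sqrt d$, and set $v_t=0$ in surprising periods.

\begin{theorem}[General policies]\label{thm:general}
The policy \texttt{SafeDescent} is $\eps$-robust. Its regret is $O(\sqrt d+\eps^{-3/2})R_1$ for $\eps\in(0,1]$, and $O(d^{7/2})R_1$ for $\eps=0$. Conversely, for all $\eps\in[0,1]$,
\[
\V(d,\eps)=\Omega\big(\sqrt d+\min\{\eps^{-3/2},d^{3/4}\}\big).
\]
In particular, $\V(d,\eps)=\Theta(\sqrt d+\eps^{-3/2})$ for $d^{-1/2}\le\eps\le1$.
\end{theorem}

All our upper bounds are proportional to $R_1$. Offline data that shrink the uncertainty angle therefore improve the one-period guarantee and the cumulative guarantee by the same factor.

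\section{Conclusion and further directions}\label{sec:conclusion}

The conflict between the offline and online criteria is real, but its size depends on the class of policies. It appears at $\eps\asymp1$ for proxy policies and only at $\eps\asymp d^{-1/3}$ for general ones. Greedy proxy policies can have bounded regret, although they necessarily lose a factor of order $\sqrt d\ln d$.

The exact price of $\eps=0$ is open: we have placed it between $d^{3/4}$ and $d^{7/2}$. It would also be interesting to find the corresponding trade-offs for a tractable relaxation of the uncertainty angle, and for randomized actions that need only be safe in expectation.

\appendix
\section{Appendix: Proofs}\label{app}

\subsection{Upper Bounds}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:scale}}]
We prove (a), then identify the measure attached to a supergradient, and then deduce (b) and (c).

\textbf{Step 1.} The function $g_K$ is an infimum of affine functions, and $\Lambda_K$ is nondecreasing in $K$. For $y\in K$,
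\[
\theta'y-\tfrac\kappa2\|y\|^2\le\Lambda_K(\theta)\le\Lambda_K(0)+\max_{c\in K}\theta'c .
\]
This gives the bounds on $g_K$ and shows that $g_K=-\infty$ outside $K$. For $\kappa>0$, minimizing over all $y\in\R^d$ gives $V_{K,0}(x)\ge\|x\|^2/(2r^2+2/\kappa)$, and the first bound on $\Lambda_K(0)$ follows by integration. For $\kappa=0$, the value $\Lambda_K(0)$ is translation invariant, so we may assume that $K$ lies in the unit ball. Replacing $\kappa=0$ by $\kappa=d$ then raises $V_{K,0}$ by at most $d/2$, which gives the second bound.

\textbf{Step 2.} The function $\Lambda_K$ is finite, and it is convex by H\"older's inequality. By conjugate duality, $\theta=-w$ attains the infimum defining $g_K(p)$. Hence $\ell(y)=\Lambda_K(\theta)-\theta'y$. Write $V=V_{K,\theta}$, let $X$ have density proportional to $e^{-V}$, and let $Y\in K$ be the minimizer in the definition of $V(X)$. Completing the square gives $V_{K,\theta+u}(x)=V(x+r^2u)-u'(x+r^2u)+r^2\|u\|^2/2$, so
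\begin{equation}\label{eq:mgf}
\Lambda_K(\theta+u)=\Lambda_K(\theta)+\ln\E e^{u'X}-r^2\|u\|^2/2 .
\end{equation}
In particular $\E X=\nabla\Lambda_K(\theta)=p$.

As a Moreau envelope, $V$ is convex and has an $r^{-2}$-Lipschitz gradient, with $\nabla V(X)=(X-Y)/r^2$. It grows quadratically, so integration by parts gives
\[
\E\nabla V(X)=0,\qquad \E\,\nabla V(X)'(X-y)=d,\qquad \E(v'\nabla V(X))^2=\E\,v'\nabla^2V(X)v\le r^{-2}.
\]
Thus $\E Y=p$ and $\E(v'(X-Y))^2\le r^2$.

\textbf{Step 3.} For $y\in K$, optimality of $Y$ gives $(\kappa Y-\theta-\nabla V(X))'(y-Y)\ge0$. Take expectations and use $\E\|Y\|^2\ge\|p\|^2$ and $\E\,\nabla V(X)'(y-Y)=-d+r^2\E\|\nabla V(X)\|^2\ge-d$. We obtain $\theta'(y-p)\le d+\kappa p'(y-p)$, which is (b).

\textbf{Step 4.} The variable $Z=v'(X-p)$ is centered and log-concave. Let $\sigma^2$ be its variance. A log-concave variable $U$ with mean $0$ and variance $1$ has density at most $1$, and it satisfies $\Pr(U\le0)\ge1/e$ and $\Pr(|U|>s)\le e^{1-s}$ \citep[Section 5]{LV}.

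Suppose that $\sigma\le60r=b/10$. The tail bound gives $\E|Z|^j\le e\,j!\,\sigma^j$, so $\E e^{Z/b}\le1+e\sum_{j\ge2}10^{-j}\le e^{1/16}$. By \eqref{eq:mgf},
\[
g_K(y)\le\Lambda_K(\theta+v/b)-(\theta+v/b)'y\le\ell(y)-v'(y-p)/b+1/16 .
\]

Suppose that $\sigma>60r$. Then $\Pr(Z\le-6r)\ge1/e-1/10>1/4$, while $\Pr(|v'(X-Y)|>4r)\le1/16$. So $v'(Y-p)\le-2r$ with probability at least $3/16$. On this event $Y$ is at distance at least $2r$ from $\widetilde K$, and strong convexity in $y$ gives $V_{\widetilde K,\theta}(X)\ge V(X)+2$. Since $V_{\widetilde K,\theta}\ge V$ everywhere,
\[
e^{\Lambda_{\widetilde K}(\theta)-\Lambda_K(\theta)}=\E e^{V(X)-V_{\widetilde K,\theta}(X)}\le1-\tfrac3{16}(1-e^{-2})\le e^{-1/8}.
\]
Therefore $g_{\widetilde K}(y)\le\Lambda_{\widetilde K}(\theta)-\theta'y\le\ell(y)-1/8$.
\end{proof}

\textbf{Balancing the scales.} The next two proofs share the following argument. Let $J=h+\sum_{k\ge0}\lambda_kg_{K,b_k}$, where $\lambda_k>0$ and $\sum_k\lambda_k\sup_K|g_{K,b_k}|<\infty$. Assume that $h$ is upper semicontinuous and strictly concave, with domain $K$ or $\R^d$. The series converges uniformly on $K$, so $J$ has a unique maximizer $p\in K$.

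Fix $n$ and regard the tail $\sum_{k>n}$ as a single concave function. The relative interiors of all the domains intersect, so the superdifferential of the sum is the sum of the superdifferentials \citep[Theorem 23.8]{Rock}. Hence $h$, the functions $g_{K,b_k}$ and the tail have supergradients at $p$ with $w_h+\sum_{k\le n}\lambda_kw_k+w_\infty=0$. For $y\in K$, the quantity $-w_\infty'(y-p)$ is at most the oscillation $\omega_n$ of the tail on $K$, and $\omega_n\to0$. Lemma \ref{lem:scale}(b) gives
\begin{equation}\label{eq:A}
w_h'(y-p)\le\sum_{k\le n}\lambda_k\big(d+\kappa p'(y-p)\big)+\omega_n\qquad(y\in K).
\end{equation}
For $\widetilde K\subseteq K$, let $\widetilde J=h+\sum_k\lambda_kg_{\widetilde K,b_k}$ and $D_k(y)=g_{\widetilde K,b_k}(y)-g_{K,b_k}(p)-w_k'(y-p)$. The supergradients cancel, so
\begin{equation}\label{eq:B}
\widetilde J(y)-J(p)\le\big[h(y)-h(p)-w_h'(y-p)\big]+\sum_{k\le n}\lambda_kD_k(y)\qquad(y\in\widetilde K).
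\end{equation}
The bracket and every $D_k(y)$ are nonpositive. Given $v$, we call a scale $k\le n$ thin or thick according to Lemma \ref{lem:scale}(c). At a thin scale, $D_k(y)\le1/16-v'(y-p)/b_k$ for every $\widetilde K\subseteq K$. At a thick scale, $D_k(y)\le-1/8$ whenever $\widetilde K$ is a cut through $p$ in direction $v$.

\begin{proof}[\textbf{Proof of Proposition \ref{prop:center}}]
\textbf{Step 1.} Let $R=R(K)\le1$. The function $Q_K+\|\cdot\|^2$ is an infimum of affine functions, and $Q_K$ is nondecreasing in $K$. On $K$ we have $0\le Q_K\le R^2$, as the choices $c=y$ and $z=z(K)$ show. By Lemma \ref{lem:scale}(a), $0\le g_{K,b_k}\le\frac d2(14+2\ln B+3k)$ on $K$. Therefore
\[
0\le J_K\le 4d/\eps+d(17+2\ln B)\le M:=4d\ln d+31d/\eps,
\]
and $M+1\le B$. We apply the balancing argument with $h=\frac{4d}\eps Q_K$ on $K$ and $\lambda_k=2^{-k}$. Let $p$ be the maximizer and $\Phi(K)=J_K(p)$.

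\textbf{Step 2.} For $y\in K$, strong concavity gives $0\le h(y)\le h(p)+w_h'(y-p)-\frac{4d}\eps\|y-p\|^2$. Using \eqref{eq:A} and letting $n\to\infty$, we get $\|y-p\|^2\le R^2+\eps/2$. After the rescaling in the definition of $p_\eps$ we have $R>1/2$, so this is at most $(1+\eps)^2R^2$. This proves (a).

\textbf{Step 3.} Let $\widetilde K$ be a cut through $p$ in direction $v$, and let $H=\max_{y\in K}v'(y-p)\le2$. We claim that
\begin{equation}\label{eq:drop}
\Phi(\widetilde K)\le\Phi(K)-H/16 .
\end{equation}
For $H=0$ this is monotonicity. Otherwise choose $k\ge0$ with $H/2\le2^{-k}<H$, and take $n=k$. If scale $k$ were thin, then \eqref{eq:B} with $K$ in place of $\widetilde K$ would give $-M\le2^{-k}(1/16-H/b_k)$. That implies $H\le(M+1)2^{-k}/B\le2^{-k}$, a contradiction. So scale $k$ is thick. Now \eqref{eq:B} and $Q_{\widetilde K}\le Q_K$ give $\Phi(\widetilde K)\le\Phi(K)-2^{-k}/8$, which proves \eqref{eq:drop}.

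The periods that share a value of $\rho$ are consecutive. Applying \eqref{eq:drop} to the sets $K_t/\rho$ shows that they contribute at most $16M\rho$ to the sum in (b). The values of $\rho$ add up to at most $4R(K_1)$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:descent}}]
Translate so that $z=0$. Let $L_t(y)=\sum_{s<t}v_s'(y-p_s)$, $\kappa=1/(32\eta^2)$ and $\lambda_k=b_k=8\eta2^{-k}$. Let $p_t$ maximize
\[
J_t(y)=L_t(y)-\frac{\|y\|^2}{4\eta}+\sum_{k\ge0}b_k\,g_{K_t,b_k}(y),
\]
and let $\Phi_t$ be the maximum. Lemma \ref{lem:scale}(a) gives $\Phi_1\le4\eta d\sum_k2^{-k}\ln(1+180000\cdot4^k)\le109\eta d$.

\textbf{Step 1.} Write $p=p_t$ and $v=v_t$. By \eqref{eq:B}, for $y\in K_{t+1}$,
\[
J_{t+1}(y)-\Phi_t\le v'(y-p)-\frac{\|y-p\|^2}{4\eta}+\sum_{k\le n}b_kD_k(y).
\]
The first two terms add up to at most $\eta$, so $\Phi_{t+1}\le\Phi_t+\eta$. Suppose now that $K_{t+1}$ is a cut. If scale $0$ is thick, the right side is at most $\eta-b_0/8=0$. If the first thick scale is $k\ge1$, then scale $k-1$ is thin, and the right side is at most $b_{k-1}/16-b_k/8=0$. If all scales up to $n$ are thin, it is at most $b_n/16$. Since $n$ is arbitrary, $\Phi_{t+1}\le\Phi_t$. Hence $\Phi_t\le\eta(109d+m_t)$ for all $t$.

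\textbf{Step 2.} We have $\sum_kb_k=16\eta$ and $\kappa\sum_kb_k=1/(2\eta)$. The lower bound in Lemma \ref{lem:scale}(a) gives $L_t(p)\le\Phi_t+\|p\|^2/(2\eta)$. In \eqref{eq:A} we have $w_h=\nabla L_t-p/(2\eta)$, so letting $n\to\infty$ gives $L_t(y)-L_t(p)\le p'(y-p)/\eta+16\eta d$ for $y\in K_t$. Add the two inequalities and use $\|p\|^2+2p'(y-p)=\|y\|^2-\|y-p\|^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:phase}}]
The left side of \eqref{eq:phase} is nonnegative on $K_t$. So for $y\in K_t$,
\[
\|y-q_t\|^2\le R^2+2\eta^2N=(1+\eps/2)R^2\le\frac{1+\eps/2}{1-\eps/2}R_t^2\le(1+\eps)^2R_t^2 .
\]
By the parallelogram law, every $y\in K_t$ has squared distance at most $(1+\eps/4)R^2-\|q_t-z\|^2/4$ from $(z+q_t)/2$. This bound must be at least $R_t^2\ge(1-\eps/2)R^2$, so $\|q_t-z\|\le\sqrt{3\eps}\,R$. The right side of \eqref{eq:phase} is therefore at most
\[
R\|q_t-z\|/\eta+\eta N\le(2\sqrt3+\tfrac12)R\sqrt N\le4R\sqrt N.
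\]
Apply this with $y=c^\star$ in the last period of the phase. That period itself adds at most $\|c^\star-q_t\|\le2R$, so the phase contributes at most $6R\sqrt N$. The radius of each phase is at most $1-\eps/4$ times that of the previous one, so the radii add up to at most $4R_1/\eps$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:surprise}}]
Suppose that $K$ lies in the ball with center $z$ and radius $R$, and let $o$ be the point of $K$ nearest to $z$. Then $\|y-o\|^2\le\|y-z\|^2-\|o-z\|^2$ for $y\in K$, so
\begin{equation}\label{eq:cap}
R(K)^2\le R^2-\dist(z,K)^2.
\end{equation}

\textbf{Step 1.} In a surprising period there are $c_t\in C_t$ and $x\in\X_t$ with $(x_t^\star-x)'c_t>(1+\eps)R_t$. Let $u_t$ be the unit vector along $x-x_t^\star$. Since $\|x-x_t^\star\|\le1$ and $u_t'y\ge0$ on $K_{t+1}$,
\begin{equation}\label{eq:witness}
u_t'(y-c_t)>(1+\eps)R_t\qquad(y\in K_{t+1}).
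\end{equation}
As $\|c_t-z(K_t)\|\le R_t$, we get $\dist(z(K_t),K_{t+1})\ge\eps R_t$. The first claim follows from \eqref{eq:cap}.

\textbf{Step 2.} Let $a=(2d)^{-1/2}$ and $\delta=(a/3)^4$. Divide time into blocks, where a block that begins at $s$ lasts as long as $R_t^2\ge(1-\delta)R_s^2$. The initial radii of the blocks add up to at most $2R_1/\delta=O(d^2)R_1$. It suffices to show that a block contains $O(d^{3/2})$ surprising periods.

Translate and rescale so that $z(K_s)=0$ and $R_s=1$; this preserves \eqref{eq:witness}. By \eqref{eq:cap}, the set $K_t$ of the last period of the block contains a point $o$ with $\|o\|\le\sqrt\delta$. Consider the $m$ surprising periods of the block before its last period. For each of them, \eqref{eq:witness} gives $u_t'y\ge-\delta$ on $K_{t+1}$. With $y=o$ it also gives $u_t'c_t\le-1+\delta+\sqrt\delta$, so that $\|u_t+c_t\|^2\le4\sqrt\delta$. For two such periods $t<i$,
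\[
u_t'u_i=u_t'(u_i+c_i)-u_t'c_i\le2\delta^{1/4}+\delta\le a .
\]

\textbf{Step 3.} We finish with the polynomial method for spherical codes \citep{Lev}. Let $G$ be the Gram matrix of these $m$ unit vectors, and let $P(s)=(s-a)(s+2a)^2=s^3+3as^2-4a^3$. Then $P(G_{ij})\le0$ for $i\ne j$. Also $\sum G_{ij}^3\ge0$ by the Schur product theorem, and $\sum G_{ij}^2\ge m^2/d$ because $G$ has rank at most $d$. Hence
\[
m(1+3a)\ge\sum_{i,j}P(G_{ij})\ge3am^2/d-4a^3m^2=am^2/d,
\]
and $m=O(d^{3/2})$.
\end{proof}

\begin{proof}[\textbf{Proof of the upper bounds in Theorems \ref{thm:greedy}--\ref{thm:general}}]
For Theorem \ref{thm:greedy}, combine Proposition \ref{prop:center} with \eqref{eq:gap} and \eqref{eq:cut}.

For Theorem \ref{thm:proxy}, play the points of Proposition \ref{prop:descent} with $v_t=x_t-x_t^\star$. Restart in each phase, with the $z$ and $\eta$ of Lemma \ref{lem:phase} for $N=125d$. By \eqref{eq:cut} we have $m_t=0$, so the lemma applies. The policy is $\eps$-robust by \eqref{eq:gap}, and its regret is at most $24R_1\sqrt{125d}/\eps\le270R_1\sqrt d/\eps$.

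For Theorem \ref{thm:general}, robustness holds by construction. Let $\eps>0$. The regret equals
\begin{equation}\label{eq:split}
\sum_tv_t'c^\star+\sum_{t\text{ surprising}}(a_t-x_t^\star)'c^\star .
\end{equation}

\textbf{Step 1.} By Lemma \ref{lem:surprise} and $1-\eps/2\ge e^{-\eps}$, any period is preceded within its phase by at most $1/\eps$ surprising periods. The auxiliary learner takes gradient steps of size $\eps R/2$ along $a_t-x_t^\star$ in these periods, and along $0$ in the others. In both cases $K_{t+1}$ is a cut through $q_t$ in that direction. Expanding $\|y-q_{t+1}\|^2$ and summing gives \eqref{eq:phase} with $N=1/\eps$. By Lemma \ref{lem:phase} and \eqref{eq:gap}, $a_t$ is always safe. Since $(a_t-x_t^\star)'q_t\le0$, the lemma also bounds the second sum in \eqref{eq:split} by $24R_1\eps^{-3/2}$.

\textbf{Step 2.} In every period, $v_t$ is the difference between $x_t$ and a safe action. So $v_t'p_t\le0$, and $v_t'c^\star\le v_t'(c^\star-p_t)$. If the period is not surprising, $K_{t+1}$ is a cut through $p_t$ in direction $v_t$. Within an epoch, Lemma \ref{lem:surprise} therefore gives $m_t\le2/\eps^2$. Apply Proposition \ref{prop:descent} in the last period of an epoch with initial radius $R$, and add $2R$ for that period. The epoch contributes at most
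\[
\frac{R^2}{2\eta}+\eta\Big(125d+\frac2{\eps^2}\Big)+2R\le128R\sqrt{d+\eps^{-2}} .
\]
The initial radii of the epochs add up to at most $2R_1$. So the first sum in \eqref{eq:split} is at most $256R_1(\sqrt d+1/\eps)$.

For $\eps=0$, Step 2 applies with $m_t=0$ and bounds the regret of the unsurprising periods by $256R_1\sqrt d$. A surprising period costs at most $R_t$, because $x_t$ is safe. Lemma \ref{lem:surprise} completes the proof.
\end{proof}

\subsection{Lower Bounds}

Nature uses two kinds of instances, and in both the expert answers $0$. To \emph{test} a vector $u$ with $\|u\|\le1$ and $u'c^\star\ge0$, it presents $\{0,u\}$. Choosing $u$ costs $u'c^\star$, and a proxy policy chooses $u$ whenever $u'c^\pi<0$. To \emph{reveal} a closed convex cone $\Gamma\ni c^\star$, it presents $\{x:\|x\|\le1/2,\ x'c\ge0\text{ for all }c\in\Gamma\}$. This intersects the knowledge set with $\Gamma$. Regret is nonnegative in every period, so we count only some of the tests.

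We will also use the following fact. If $\Gamma$ is generated by unit vectors that have inner product at least $\gamma>0$ with a fixed unit vector, then all of $\Sph\cap\Gamma$ has this property, and so $R(\conv(\Sph\cap\Gamma))^2\le1-\gamma^2$.

\begin{proof}[\textbf{Proof of the lower bound in Theorem \ref{thm:general}}]
The bound $\sqrt d$ is standard. Present $\{0,e_i\}$ for $i=1,\dots,d$, and choose the signs of $c^\star\in\{\pm d^{-1/2}\}^d$ so that every action is wrong. For the other term let $m=\lfloor\min\{1/(48\eps),\sqrt{d-2}\}\rfloor$. We may assume that $m\ge3$, and we will force regret $m^{3/2}/8$.

\textbf{Step 1.} Let $n=m^2$, $\delta=1/(4m^2)$, and let $e_0,f,e_1,\dots,e_n$ be orthonormal. For $i=1,\dots,n$ set
\[
\gamma_i=\tfrac12+i\delta,\qquad \rho_i=\sqrt{1-\gamma_i^2}\ge\tfrac12,\qquad c_i=\gamma_ie_0+\rho_ie_i .
\]
Let $c^\star=(\sqrt3e_0+f)/2$, and let $\Gamma_i$ be generated by $c^\star,c_i,\dots,c_n$. With $\beta^2=1/(16m)$, let $u_i=\beta f-\sqrt{1-\beta^2}\,e_i$. For each $i$ in turn, nature reveals $\Gamma_i$ and tests $u_i$. Since $u_i'c\ge0$ on $\Gamma_{i+1}$, the knowledge set at the $i$-th test is exactly $\Sph\cap\Gamma_i$. Let $R$ be its radius.

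\textbf{Step 2.} Let $w=e_0+\sum_{j\ge i}\max\{m+i-j,0\}\,\delta e_j/\rho_j$. For $j\ge i$ we have $w'c_j\ge\gamma_i+1/(4m)$, and also $w'c^\star=\sqrt3/2\ge\gamma_i+1/(4m)$. Moreover $\|w\|^2\le1+4m^3\delta^2=1+1/(4m)$. So every generator has inner product at least $\gamma_i+1/(8m)$ with $w/\|w\|$. It follows that $R^2\le\rho_i^2-1/(8m)$, and
\[
(1+\eps)^2R^2\le\Big(1+\frac1{16m}\Big)\Big(1-\frac1{8m}\Big)\rho_i^2<(1-\beta^2)\rho_i^2=\gap(0,c_i)^2 .
\]
The action $0$ is therefore unsafe. The policy chooses $u_i$ and pays $\beta/2$ in each of the $n$ tests, for a total of $m^{3/2}/8$.
\end{proof}

\begin{proof}[\textbf{Proof of the lower bounds $\sqrt d/\eps$ and $d/\eps$ in Theorems \ref{thm:proxy} and \ref{thm:greedy}}]
Let $n=\lfloor(d-2)/4\rfloor$, $\rho=20\sqrt\eps$ and $m=\lfloor\min\{1/(80\rho^2),e^{n/16}\}\rfloor$. If $n<3$ or $m=0$, then $1/\eps$ is bounded in the stated range, and the bounds $\sqrt d$ (above) and $\Omega(d)$ (below) suffice. Otherwise $m=\Omega(1/\eps)$ and $\rho^2\le1/80$.

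\textbf{Step 1: the knowledge sets.} Take orthonormal vectors $e_0,f,e_1,\dots,e_{2n},h_1,\dots,h_n$. In an $n$-dimensional subspace orthogonal to them, choose unit vectors $w_1,\dots,w_m$ with pairwise inner products at most $1/2$. Normalized random sign vectors have this property with positive probability, since each pair fails with probability at most $e^{-n/8}$. The candidate costs are
\[
c^{(0)}=\frac14\Big(\sqrt{15}\,e_0+\frac1{\sqrt{2n}}\sum_{i=1}^{2n}e_i\Big),\qquad c^{(l)}=\frac14\big(\sqrt{15}\,e_0+h_l\big)\quad(l=1,\dots,n).
\]
A \emph{state} is a pair $\sigma=(j,I)$ with $1\le j\le m$, $I\subseteq\{1,\dots,2n\}$ and $|I|\le n$. Write $(j,I)\preceq(\tilde\jmath,\tilde I)$ if $j<\tilde\jmath$, or if $j=\tilde\jmath$ and $I\subseteq\tilde I$. Define
\[
\zeta_\sigma=e_0+\rho w_j+\frac\rho{\sqrt n}\sum_{i\in I}e_i,\qquad z_\sigma=\frac{\zeta_\sigma}{\|\zeta_\sigma\|},\qquad\gamma_\sigma=0.9+\rho^2\Big(4j-4+\frac{|I|}n\Big)\le0.95,
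\]
and $c_\sigma^\pm=\gamma_\sigma z_\sigma\pm\sqrt{1-\gamma_\sigma^2}\,f$. Let $\Gamma_\sigma$ be generated by the candidate costs and by all $c_\tau^\pm$ with $\tau\succeq\sigma$. These cones decrease along $\preceq$.

For $\sigma\preceq\tau$ we have $\|z_\sigma-z_\tau\|^2\le\|\zeta_\sigma-\zeta_\tau\|^2\le2(\gamma_\tau-\gamma_\sigma)$. Indeed, if the two states have the same $j$, the middle term equals $\gamma_\tau-\gamma_\sigma$. If not, it is at most $6\rho^2$, while $\gamma_\tau-\gamma_\sigma\ge3\rho^2$. Hence $z_\sigma'c_\tau^\pm\ge\gamma_\tau-\|z_\sigma-z_\tau\|^2/2\ge\gamma_\sigma$. Also $z_\sigma'c^{(l)}\ge\sqrt{15}/(4\sqrt{1+2\rho^2})>0.95$ for all $l\ge0$. So the knowledge set $\Sph\cap\Gamma_\sigma$ has $R^2\le1-\gamma_\sigma^2$.

\textbf{Step 2: the proxy is close to $z_\sigma$.} For a unit vector $c$ at angle $\phi$ from $c^\pi$, the supremum of $u'c$ over $\|u\|\le1$ with $u'c^\pi<0$ is $\sin\phi$ if $\phi<\pi/2$, and $1$ otherwise. Robustness on the instances $\{0,u\}$ therefore requires
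\[
(c_\sigma^\pm)'c^\pi\ge\sqrt{1-(1+\eps)^2(1-\gamma_\sigma^2)}\ge\gamma_\sigma\sqrt{1-\eps}.
\]
Averaging over the two signs gives $z_\sigma'c^\pi\ge1-\eps$. Thus $\xi=c^\pi-z_\sigma$ has $\|\xi\|\le\sqrt{2\eps}$.

\textbf{Step 3: one move.} Suppose that $|I|<n$. Choose $i\notin I$ with $e_i'\xi\le\|\xi\|/\sqrt n$, and let $u=e_i+(\rho e_0-2w_j)/\sqrt n$. For $\tau=(\tilde\jmath,\tilde I)$,
\[
u'\zeta_\tau=\frac\rho{\sqrt n}\big(\mathbf 1\{i\in\tilde I\}+1-2w_j'w_{\tilde\jmath}\big).
\]
This equals $-\rho/\sqrt n$ for $\tau=\sigma$, and it is nonnegative for $\tau\succeq\sigma^+:=(j,I\cup\{i\})$. So $u$ and all the vectors $u+h_l$ are nonnegative on $\Gamma_{\sigma^+}$. They have norm at most $2$. Furthermore,
\[
\sqrt n\,u'c^\pi\le-\rho/2+4\|\xi\|<-2\|\xi\|.
\]
Hence $u'c^\pi<0$. At least $3n/4$ indices $l$ satisfy $h_l'\xi\le2\|\xi\|/\sqrt n$, and for them $(u+h_l)'c^\pi<0$ as well.

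\textbf{Step 4: the regret.} For $j=1,\dots,m$, nature reveals $\Gamma_{(j,\emptyset)}$ and makes $n$ moves. Against a proxy policy it takes $c^\star=c^{(0)}$, and a move consists of testing $u/2$ and revealing $\Gamma_{\sigma^+}$. Each move costs at least $1/(8\sqrt{2n})$, so the regret is $\Omega(m\sqrt n)=\Omega(\sqrt d/\eps)$.

Against a greedy proxy policy it takes $c^\star=c^{(l)}$ for some $l\ge1$. A move consists of testing $(u+h_l)/2$, then testing $(u+h_k)/2$ for all $k\ne l$, and then revealing $\Gamma_{\sigma^+}$. By induction, the multiset of observations at the start of each move does not depend on $l$, and neither do $\xi$ and $u$. The first test of a move costs at least $1/8$ for three quarters of the indices $l$. So some $l$ gives regret at least $3mn/32=\Omega(d/\eps)$.
\end{proof}

\begin{proof}[\textbf{Proof of the lower bounds $d\ln d$ and $d$ in Theorem \ref{thm:greedy}}]
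\textbf{Step 1: arbitrary greedy policies.} Let $j_1,\dots,j_d$ be a uniformly random ordering of the coordinates, and let $c^\star=e_{j_d}$. In move $i<d$, nature presents $\{e_{j_i}/\sqrt2,e_{j_k}/\sqrt2\}$ for all $k>i$, starting with $k=d$. The expert always answers $e_{j_i}/\sqrt2$. The multiset of observations before move $i$ depends only on $j_1,\dots,j_{i-1}$. So the policy errs on the first instance of each move with probability $1/2$, and some ordering gives regret at least $(d-1)/\sqrt8$.

\textbf{Step 2: greedy proxy policies.} By Step 1 we may assume that $n=d-1\ge100$. Use the basis $e_0,\dots,e_n$ and fix a hidden index $l\in\{1,\dots,n\}$. Nature maintains $b\in\R^n_+$ and $\mu=\sqrt n-\sum_ib_i$, starting from $b=0$. Let
\[
a_0=\sqrt n\,e_0-\sum_{i=1}^ne_i,\qquad a_i=e_i-b_ie_0\quad(i\ge1).
\]
These vectors add up to $\mu e_0$ and form a basis. Until $\mu<2$ or $n^3$ repairs have been made, nature looks at the current proxy $c^\pi$ and does one of the following.

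\emph{Repair.} If $a_i'c^\pi<0$ for some $i\ge0$, it tests $a_i/\|a_i\|$ for the first such $i$.

\emph{Move.} Otherwise $e_0'c^\pi>0$, and the set $I=\{i\ge1:a_i'c^\pi\le2\mu\,e_0'c^\pi/n\}$ has at least $n/2$ elements. Nature picks the first $j\in I$ that minimizes $b_j$ and sets $\delta=5\mu/n$. It tests $u_k=(a_k+a_j-\delta e_0)/3$ for all $k=1,\dots,n$, starting with $k=l$. It then increases $b_j$ by $\delta$.

By induction, the multiset of observations after each repair or move does not depend on $l$. Hence neither does the sequence of repairs and moves, nor the final vector $\bar b$.

\textbf{Step 3: the cost vector.} The coordinate chosen in a move has $b_j\le2/\sqrt n$, and $\delta\le5/\sqrt n$. So $b_i\le7/\sqrt n$ throughout, which gives $\|u_k\|\le1$. The final $\mu$ is at least $1$. Let
\[
y=e_0+\sum_{i=1}^n\Big(\bar b_i+\frac1{4n}\Big)e_i+\frac12e_l,\qquad c^\star=y/\|y\|,
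\]
and note that $\|y\|\le8$. At all times $a_0'y\ge1/4$ and $a_i'y\ge1/(4n)$. In a move, $a_j'y\ge\delta$ and $a_l'y\ge1/2$. So all the tests are legitimate. A repair costs at least $1/(64n)$. In a move with $l\in I$ we have $u_l'c^\pi<0$, and the move costs at least $1/48$.

If there are $n^3$ repairs, the regret is at least $n^2/64$. Otherwise $\mu$ falls from $\sqrt n$ to below $2$, and each move multiplies it by $1-5/n$. So there are at least $\frac n6\ln(\sqrt n/2)$ moves. Some index $l$ belongs to $I$ in at least half of them, and for this index the regret is $\Omega(n\ln n)$.
\end{proof}

\end{document}
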